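# Deciding Finite Provability in the Program Logic of Abstract Interpretation

Claude

*Autonomous unpublished manuscript*

## Abstract

The program logic APPL of Baldan, Bruni, Ranzato and Rigo adds case splitting to abstract interpretation over a fixed domain. Its completeness proof uses infinitely many cases, which no analyser can do. We ask whether a given triple has a *finite* derivation, with no bound on the number of cases.

We prove that this is decidable, for programs with arbitrarily nested loops, in three settings:

- any Presburger-definable family of assertions, with Presburger-definable commands;
- any semialgebraic family of assertions over the reals, with semialgebraic commands;
- the congruence domains over the integers, with polynomial assignments and Presburger tests.

In the first two, a smallest derivation is computable, although over integer intervals it can have triply exponential size. In the third, provability is decidable even though validity is not.

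We also treat integer intervals with multiplication, and integer convex polyhedra with affine commands. In both, validity is undecidable already without loops. Finite provability is decidable without loops and undecidable with nested loops. All the decision procedures replace the search for a finite cover by a question about infinite, infinitesimal or profinite states.

## 1 Introduction

An abstract interpreter [6] that fails to verify a program can often be rescued by case analysis. One cuts the current abstract state into pieces, analyses a program fragment on each piece, and merges the results. Interval subdivision and value partitioning [25] work in this way.

The logic APPL [4] gives this practice a proof theory. Its assertions are abstract values, and its (join) rule splits a precondition into any pieces that cover it without gaps, a condition called *density*. The logic is sound and relatively complete. However, the completeness proof splits a precondition into all of its basis elements, and there are usually infinitely many. The authors of [4] leave open when finite covers suffice, and how to find a minimal decomposition for a given program and property.

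**Research question.** Both problems lead to the same question:

> *Can one decide whether some finite case analysis proves a given triple?*

A negative answer for a particular triple says that no splitting heuristic will ever prove it within the logic, so refinement can stop.

**The challenges.** There are two obstacles.

*Challenge 1: the number of cases is unbounded.* For a fixed template and a fixed partition, the best analysis can be computed [20, 23]. Here a split of any size may occur at any node of a derivation, including inside nested loops. "There is a finite subcover" is not a first-order statement, and no bound on its size follows from the program alone (Example 2.1).

*Challenge 2: validity is often undecidable.* With integer multiplication, validity encodes Hilbert's tenth problem. We show that over polyhedra it does so even for loop-free affine programs, because convex hulls can multiply.

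**Our contribution.** Table 1 gives the answer for the classical numerical domains.

| States | Assertions | Elementary commands | Validity | Finite derivability |
|---|---|---|---|---|
| $\mathbb Z^n$ | any Presburger-definable family | Presburger-definable | decidable† | **decidable** (Thm. 4.6) |
| $\mathbb R^n$ | any semialgebraic family | semialgebraic | decidable† | **decidable** (Thm. 4.6) |
| $\mathbb Z^n$ | congruences, relational or not | polynomial assignments, Presburger tests | undecidable | **decidable** (Thm. 5.4) |
| $\mathbb Z^n$ | intervals | Presburger-definable, and $x:=y\cdot z$ | undecidable | **decidable if loop-free** (Thm. 6.4), otherwise undecidable (Thm. 7.3) |
| $\mathbb Z^n$ | convex polyhedra | affine assignments, linear tests | undecidable | **decidable if loop-free** (Thm. 6.4), otherwise undecidable (Thm. 7.3) |

*Table 1. The number $n$ of variables is part of the input. A "family" is given by one formula with parameters. Validity is undecidable already for loop-free commands in the last three rows. † For star-free commands, over Moore families containing $\varnothing$ and the singletons.*

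The first two rows include intervals, octagons and all linear templates [27]. Over the reals they also include polynomial templates and polyhedra with a bounded number of faces. In the last three rows, provability is easier to decide than truth.

The method is to enlarge the state space until it is compact. A finite cover exists exactly when every *ideal state* is covered. In each setting we describe the ideal states well enough to compute with them.

**Scope.** We work with the basis of singletons, the finest one considered in [4]. A finite derivation cannot use the rule (iter), which has infinitely many premises. Thus it may prove a loop by any finite number of invariants, but each must be inductive on its own, and loops are not unrolled. Over domains closed under intersection, our decidability results cover all the other rules of APPL for lattice-based choice, including widening and narrowing.

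**Summary.**

- We give a normal form for finite derivations (§3).
- For definable families we compute the set of all finitely derivable triples of a command, and smallest derivations (§4).
- We decide finite derivability for polynomial integer programs over congruences (§5).
- We decide it for loop-free programs over polyhedra and nonlinear intervals (§6).
- We prove the undecidability results, and a triply exponential lower bound on the size of derivations (§7).

## 2 Illustrative Examples

**Example 2.1 (An infinitesimal obstruction).** Over real intervals, consider
$$\langle \delta\le x\le 1\rangle\quad y:=2x;\ z:=y-x\quad\langle z\ge 0\rangle,\qquad 0\le\delta<1 .$$
The triple is valid. From a piece $x\in[a,b]$, the first assignment gives a box containing the state $x=b,\ y=2a$. So the piece can be handled without further splitting exactly when $b\le 2a$.

For $\delta>0$ the least number of pieces is $\lceil\log_2(1/\delta)\rceil$. For $\delta=0$ no finite cover exists. Every real input lies in a good piece, but a positive infinitesimal does not. ◊

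**Example 2.2 (A profinite obstruction).** Over congruences, consider
$$\langle\mathbb Z^n\rangle\quad y:=P(x);\ (y=0)?\quad\langle\varnothing\rangle .$$
It is valid exactly when the polynomial $P$ has no integer root.

A finite derivation covers the values of $P$ by finitely many congruence classes avoiding $0$, so $P$ has no root modulo some integer. Conversely, such a modulus gives a derivation by splitting into residues. Deciding whether $P$ has a root modulo every integer is a problem solved by Ax [2], and it is the two-command case of Theorem 5.4. For $P=(x^2-13)(x^2-17)(x^2-221)$, the triple is valid and has no finite derivation. ◊

**Example 2.3 (Joins multiply).** Over polyhedra, run $\mathsf{skip}+(u:=x;\ v:=z)$ from a single state with $u=v=0$ and $x\ge1$. The result is the segment from $(0,0)$ to $(x,z)$ in the $(u,v)$-plane. The linear test $(u=1\wedge v=y)?$ then succeeds exactly when $z=xy$. ◊

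## 3 Semantic Model and Finite Derivations

Commands are those of [4]:
$$r::=e\mid r;r\mid r+r\mid r^*\mid\mathsf{fix}(r).$$
Sequencing associates to the left. Each elementary command $e$ denotes a relation on a set $\Sigma$ of states, with image map $\mathrm{post}_e$. A command is *star-free* if it has no $r^*$, and *loop-free* if it has neither $r^*$ nor $\mathsf{fix}(r)$.

**Definition 3.1 (Languages, domains, validity).** A *language* $\mathcal L$ is a family of subsets of $\Sigma$, called *assertions*. It is a *domain* if it contains $\Sigma$, $\varnothing$ and all singletons, and is closed under binary intersection.

For a domain, let $\rho(X)$ be the intersection of the assertions containing $X$. Put $[\![r]\!]X=\rho\big(\bigcup_{\sigma\in X}[\![r]\!]\sigma\big)$, where
$$[\![e]\!]\sigma=\rho(\mathrm{post}_e\{\sigma\}),\qquad [\![r_1;r_2]\!]\sigma=[\![r_2]\!]([\![r_1]\!]\sigma),$$
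$$[\![r_1+r_2]\!]\sigma=\rho([\![r_1]\!]\sigma\cup[\![r_2]\!]\sigma),\qquad [\![r^*]\!]\sigma=\rho\big(\textstyle\bigcup_i[\![r^i]\!]\sigma\big).$$
Finally, $[\![\mathsf{fix}(r)]\!]\sigma$ is the least $X=\rho(X)$ with $\sigma\in X$ and $[\![r]\!]X\subseteq X$. A triple $\langle h\rangle\,r\,\langle k\rangle$ is *valid* if $[\![r]\!]h\subseteq k$. ◊

This is the semantics of [4] on the lattice of $\rho$-closed sets, with the basis of singletons.

**Definition 3.2 (Finite derivation).** For a language $\mathcal L$, we write $\vdash\langle h\rangle\,r\,\langle k\rangle$ if the triple is the root of a finite tree built from these rules, with all assertions in $\mathcal L$.

- **(basic)** If $\mathrm{post}_e(h)\subseteq k$, infer $\langle h\rangle\,e\,\langle k\rangle$.
- **(seq)** From $\langle h\rangle\,r_1\,\langle m\rangle$ and $\langle m\rangle\,r_2\,\langle k\rangle$, infer $\langle h\rangle\,r_1;r_2\,\langle k\rangle$.
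- **(choice)** From $\langle h\rangle\,r_i\,\langle k_i\rangle$ with $k_i\subseteq k$ for $i=1,2$, infer $\langle h\rangle\,r_1+r_2\,\langle k\rangle$.
- **(cons)** From $\langle h'\rangle\,r\,\langle k'\rangle$ with $h\subseteq h'$ and $k'\subseteq k$, infer $\langle h\rangle\,r\,\langle k\rangle$.
- **(inv-fix)** From $\langle h\rangle\,r\,\langle h\rangle$, infer $\langle h\rangle\,\mathsf{fix}(r)\,\langle h\rangle$.
- **(fix-star)** From $\langle h\rangle\,\mathsf{fix}(r)\,\langle k\rangle$, infer $\langle h\rangle\,r^*\,\langle k\rangle$.
- **(join)** From zero or more triples $\langle h_i\rangle\,r\,\langle k_i\rangle$ with $h\subseteq\bigcup_ih_i$ and all $k_i\subseteq k$, infer $\langle h\rangle\,r\,\langle k\rangle$. ◊

Over a domain, this (join) is equivalent to the density-guarded rule. A family is dense exactly when its join is its union, and if the $h_i$ cover $h$ then the family $h\cap h_i$ is dense. So derivable triples are valid, by the soundness theorem of [4].

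**Definition 3.3 (Direct triple).** The triple $\langle g\rangle\,r\,\langle k\rangle$ is *direct* in the following cases.

- $r=e$ and $\mathrm{post}_e(g)\subseteq k$.
- $r=r_1+r_2$ and $\vdash\langle g\rangle\,r_i\,\langle k\rangle$ for $i=1,2$.
- $r=r_1;r_2$ and, for some $m$, both $\vdash\langle g\rangle\,r_1\,\langle m\rangle$ and $\vdash\langle m\rangle\,r_2\,\langle k\rangle$.
- $r$ is $\mathsf{fix}(s)$ or $s^*$, with $g\subseteq k$ and $\vdash\langle g\rangle\,s\,\langle g\rangle$. ◊

**Lemma 3.4 (Normal form).** *In any language, $\vdash\langle h\rangle\,r\,\langle k\rangle$ holds if and only if $h$ is covered by finitely many assertions $g$ such that $\langle g\rangle\,r\,\langle k\rangle$ is direct.*

*Proof.* Direct triples are derivable, so (join) gives the "if" direction.

For the converse, use induction on the derivation. By (cons), a direct triple stays direct when $k$ grows. If the last rule is (basic), (seq), (choice) or (inv-fix), take the cover $\{h\}$. If it is (cons) or (fix-star), keep the cover of the premise. If it is (join), take the union of the covers of the premises. ∎

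APPL has five further finitary rules.

- **(meet)** From finitely many $\langle h_i\rangle\,r\,\langle k_i\rangle$ with $h\subseteq\bigcap h_i$ and $\bigcap k_i\subseteq k$, infer $\langle h\rangle\,r\,\langle k\rangle$.
- **(rec-fix), (widen)** From $\langle h\rangle\,\mathsf{skip}+s\,\langle h'\rangle$ and $\langle h''\rangle\,\mathsf{fix}(s)\,\langle k\rangle$, infer $\langle h\rangle\,\mathsf{fix}(s)\,\langle k\rangle$. Here $h''$ is $h'$ or $h\nabla h'\supseteq h$, respectively.
- **(narrow), (rec-star)** Let $r$ be $\mathsf{fix}(s)$ or $s^*$, respectively. From $\langle h\rangle\,r\,\langle k\rangle$ and $\langle k\rangle\,s\,\langle k'\rangle$ with $h\cup k'\subseteq h'$, infer $\langle h\rangle\,r\,\langle k''\rangle$. Here $k''$ is $k\,\Delta\,h'$ or $h'$, respectively, so $k''\supseteq k\cap h'$.

**Proposition 3.5 (Auxiliary rules).** *Over a domain, these five rules derive no new triples.*

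*Proof.* For (meet), it suffices to treat zero premises and two premises. The triple $\langle\Sigma\rangle\,r\,\langle\Sigma\rangle$ is derivable by induction on $r$.

For two premises, use induction on $r$ and intersect the covers given by Lemma 3.4. If $\langle g\rangle\,r\,\langle k\rangle$ and $\langle g'\rangle\,r\,\langle k'\rangle$ are direct, so is $\langle g\cap g'\rangle\,r\,\langle k\cap k'\rangle$. This is immediate for elementary commands. Otherwise it follows from the induction hypothesis, using $m\cap m'$ for sequences.

For (rec-fix) and (widen), soundness gives $h\subseteq h'$. Hence $h\subseteq h''$, and (cons) applies.

For the last two rules, cover $h$ by finitely many $g\subseteq k$ with $\vdash\langle g\rangle\,s\,\langle g\rangle$. By (cons) we also have $\vdash\langle g\rangle\,s\,\langle h'\rangle$. By (meet) and (cons), $\vdash\langle g\cap h'\rangle\,s\,\langle g\cap h'\rangle$. The sets $g\cap h'$ cover $h$ and lie in $k''$, so Lemma 3.4 applies. ∎

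## 4 Definable Domains

Let $\mathbb M$ be $(\mathbb Z,0,1,+,<)$ or $(\mathbb R,0,1,+,\cdot,<)$, and let $\Sigma=\mathbb M^n$. Both structures have decidable theories and effective quantifier elimination, the first after adding congruences. *Definable* means defined by a first-order formula over $\mathbb M$.

**Definition 4.1 (Definable language).** A language is *definable* if, for some formula $\varphi(x,a)$, it consists of the sets $\gamma(a)=\{x:\varphi(x,a)\}$. The tuple $a$ is a *code* of $\gamma(a)$. ◊

For each fixed $N$, the unions of at most $N$ members of a definable language form a definable language. So disjunctive invariants of bounded size are included.

**Definition 4.2 (Ideal states).** A *system of ideal states* for $\mathcal L$ is a definable set $\mathcal P$ together with a definable family of nonempty sets $X(p,t)\subseteq\Sigma$, for $p\in\mathcal P$ and $t\ge1$, decreasing in $t$. It must satisfy two conditions.

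- **(I1)** For each $p$ and each assertion $h$, either $X(p,t)\subseteq h$ for all large $t$, or $X(p,t)\cap h=\varnothing$ for all large $t$. In the first case we write $p\models h$.
- **(I2)** For each ultrafilter $U$ on $\Sigma$ there is $p$ with $X(p,t)\in U$ for all $t$. ◊

**Lemma 4.3 (Cover criterion).** *An assertion $h$ is covered by finitely many members of $\mathcal F\subseteq\mathcal L$ if and only if every $p\models h$ satisfies $p\models g$ for some $g\in\mathcal F$.*

*Proof.* Suppose $h\subseteq g_1\cup\dots\cup g_j$ and $p\models h$. If $p\not\models g_i$ for all $i$, then for large $t$ the nonempty set $X(p,t)$ lies in $h$ and misses every $g_i$. This is impossible.

Suppose instead that there is no finite cover. Then some ultrafilter contains $h$ and the complement of every $g\in\mathcal F$. Take $p$ from (I2). Every $X(p,t)$ meets $h$ and meets each complement. By (I1), $p\models h$ and $p\not\models g$ for all $g\in\mathcal F$. ∎

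Over the reals we use the standard decomposition of a vector into orders of magnitude (compare [26]).

**Lemma 4.4 (Scales).** *Let $U$ be an ultrafilter on a set $I$, and let $v:I\to\mathbb R^N$. There are $d_1,\dots,d_N\in\mathbb R^N$ such that, for every $t\ge1$, for $U$-almost all $i$,*
$$v(i)=\sum_j\lambda_jd_j\quad\text{for some }\lambda_j>0\text{ with }\lambda_j\ge t\lambda_{j+1}.\tag{1}$$
*Moreover, for any $d_1,\dots,d_N$ and $w$, if $t$ is large enough then every vector of the form (1) has an inner product with $w$ whose sign is that of the first nonzero $\langle d_j,w\rangle$. The inner product is zero if there is no such $j$.*

*Proof.* Let $\xi_1$ be the class of $v$ in the ultrapower of $\mathbb R^N$. While $\xi_j\ne0$, let $d_j$ be the standard part of $\xi_j/|\xi_j|$, and put
$$\lambda_j=\langle\xi_j,d_j\rangle,\qquad \xi_{j+1}=\xi_j-\lambda_jd_j.$$
Then $\lambda_j/|\xi_j|$ is infinitely close to $1$, and $|\xi_{j+1}|/|\xi_j|$ is infinitesimal. By induction, $\xi_{j+1}$ is orthogonal to the orthonormal vectors $d_1,\dots,d_j$. So the process reaches $0$ within $N$ steps. Pad with zero vectors and sufficiently small positive coefficients. Łoś's theorem gives (1).

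For the last claim, if $j$ is the first such index, the inner product is $\lambda_j(\langle d_j,w\rangle+O(1/t))$. ∎

**Lemma 4.5 (Existence of ideal states).** *From a formula defining $\mathcal L$, one can compute a system of ideal states.*

*Proof.* Eliminate the quantifiers from $\varphi$. In each case below, $\mathcal P$ is the definable set of those $p$ for which every $X(p,t)$ is nonempty.

*Integers.* The atoms of $\varphi$ are inequalities $\ell(x)\le u(a)$, with $\ell$ in a finite set of linear forms, and congruences modulo a fixed $N$. Let $p$ consist of a residue vector modulo $N$ and, for each $\ell$, a sign $s_\ell\in\{-1,0,1\}$ and an integer $c_\ell$. Let $X(p,t)$ be the set of states with these residues such that

- $\ell(x)=c_\ell$ when $s_\ell=0$, and
- $s_\ell\,\ell(x)\ge t$ otherwise.

For fixed $a$, each atom is constant on $X(p,t)$ for large $t$, which gives (I1). An ultrafilter contains one residue class. For each $\ell$, it contains either a set $\{\ell=c\}$, or all the sets $\{s\ell\ge t\}$ for one sign $s$. This gives (I2).

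*Reals.* Let $v(x)\in\mathbb R^N$ list the monomials in $x$ that occur in $\varphi$, together with $1$. Every atom is a sign condition on $\langle v(x),w(a)\rangle$ for some polynomial map $w$. Let $p=(d_1,\dots,d_N)$, and let $X(p,t)$ be the set of $x$ such that $v(x)$ has the form (1). The two parts of Lemma 4.4 give (I2) and (I1). ∎

**Theorem 4.6 (Definable domains).** *Given formulas defining $\mathcal L$ and the elementary commands of $r$, one can compute a formula $\mathrm{Der}_r(a,b)$ equivalent to $\vdash\langle\gamma(a)\rangle\,r\,\langle\gamma(b)\rangle$. For assertions with integer or real algebraic codes, respectively:*

1. *Finite derivability is decidable.*
2. *For a derivable triple, a derivation with the fewest nodes is computable.*
3. *Suppose $r$ is star-free and $\mathcal L$ is a domain closed under arbitrary intersections. Then validity is decidable. It is also decidable whether every valid triple for $r$ has a finite derivation.*

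*Proof.* We use recursion on $r$. Given the formulas for the immediate subcommands, Definition 3.3 is a first-order formula $\mathrm{Dir}_r(c,b)$. The relation $p\models\gamma(a)$ is defined by $\exists t\ge1.\ X(p,t)\subseteq\gamma(a)$. By Lemmas 3.4 and 4.3, we can take
$$\mathrm{Der}_r(a,b)\ :=\ \forall p\in\mathcal P.\ \Big(p\models\gamma(a)\ \to\ \exists c.\ \big(p\models\gamma(c)\wedge\mathrm{Dir}_r(c,b)\big)\Big).\tag{2}$$
This proves (1).

For (2), note that there are finitely many trees of each size labelled with rules and commands, with $r$ at the root. For each tree, the existence of assertions making it a derivation of the triple is a first-order sentence. Test the trees in order of size, and compute codes for the first one that succeeds.

For (3), the relative completeness result of [4, §4.1] says that a star-free triple is valid exactly when it is derivable with covers of arbitrary size. The proof of Lemma 3.4 applies unchanged to such derivations. So validity is defined by the recursion (2) with $p$ ranging over ordinary states. Both questions are then first-order sentences. ∎

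The proof uses only that the premise of (basic) is definable and preserved when $k$ grows. So parts (1) and (2) also hold for coarser definable transfer functions, such as the compositional evaluation of expressions in interval arithmetic.

## 5 Congruences

Let $\Sigma=\mathbb Z^n$. The *relational congruence domain* [16] consists of $\varnothing$ and all cosets of subgroups of $\mathbb Z^n$. The *non-relational* one [15] consists of $\varnothing$ and all products of cosets of subgroups of $\mathbb Z$. In this section $\mathcal L$ is either of them. Both are closed under arbitrary intersections.

The elementary commands are assignments $x_i:=P(x)$, for any integer polynomial $P$, and tests $T?$, for any Presburger set $T$. A polynomial guard can be written as an assignment to an auxiliary variable followed by a test.

Theorem 4.6 does not apply here, since neither the commands nor the domain are Presburger-definable. We first restrict the affine hulls that a derivation needs, and then pass to the profinite integers.

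### 5.1 Finitely many affine hulls suffice

A *flat* is an assertion that contains every integer point of its affine hull. Let $\mathrm{fl}(X)$ be the least flat containing $X$. It depends only on the affine hull of $X$, and $\mathrm{fl}(\rho X)=\mathrm{fl}(X)$. A nonempty assertion $g$ is a coset of finite index in $\mathrm{fl}(g)$. Write $A\vee B=\mathrm{fl}(A\cup B)$.

A *linear set* is a set $b+C\mathbb N^j$, with $b$ and $C$ integral. Every Presburger set is effectively a finite union of linear sets [14].

**Lemma 5.1 (Cosets).**

1. *If an assertion $g$ meets a linear set $Y\subseteq\mathrm{fl}(g)$, then $\mathrm{fl}(g\cap Y)=\mathrm{fl}(Y)$.*
2. *If finitely many assertions $g$ cover a nonempty assertion $h$, then those with $\mathrm{fl}(g\cap h)=\mathrm{fl}(h)$ already cover it.*

*Proof.* (1) Let $N$ be the index of $g$ in its flat. If $b+Cu\in g$ with $u\in\mathbb N^j$, then $b+C(u+N\mathbb N^j)\subseteq g\cap Y$. This subset has the same affine hull as $Y$.

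(2) This is a case of Neumann's lemma [24]. The selected sets $g\cap h$ have finite index in $h$. If they miss a point of $h$, they miss a whole coset of finite index in $h$. Such a coset cannot be covered by finitely many sets of smaller affine dimension. ∎

**Lemma 5.2 (Bounding the flats).** *From $r$ and a flat $A$ one can compute a finite set $K_r(A)$ of flats with the following property. If $\vdash\langle h\rangle\,r\,\langle k\rangle$ and $\mathrm{fl}(h)=A$, then for some $k'\subseteq k$ there is a derivation of $\langle h\rangle\,r\,\langle k'\rangle$ in which every assertion has its flat in $K_r(A)$.*

*Proof.* We use induction on $r$. We always add $A$ and $\varnothing$ to $K_r(A)$ and close it under $\vee$. If $h=\varnothing$, use (join) with no premises.

Otherwise, by Lemmas 3.4 and 5.1(2), $h$ is covered by finitely many sets $h'=g\cap h$, where $\mathrm{fl}(h')=A$ and $\langle g\rangle\,r\,\langle k\rangle$ is direct. It suffices to derive $\langle h'\rangle\,r\,\langle k_g\rangle$ for some $k_g\subseteq k$, using only flats from a computable finite set. Then (join) concludes with $k'=\rho(\bigcup k_g)$.

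*Assignment*, with update map $f$. Take $k_g=\rho(f(h'))$. A polynomial vanishing on $h'$ vanishes on $A$, so $f(h')$ and $f(A)$ have the same affine hull. That hull is computed by substituting a parametrisation of $A$ into $f$ and reading off the coefficient vectors.

*Test $T$.* Take $k_g=\rho(h'\cap T)$. Write $A\cap T$ as a finite union of linear sets $Y_i$. By Lemma 5.1(1), $\mathrm{fl}(k_g)$ is a join of some of the flats $\mathrm{fl}(Y_i)$.

*Choice.* Apply the induction hypothesis to both branches.

*Sequence.* We have $\vdash\langle h'\rangle\,r_1\,\langle m\rangle$ and $\vdash\langle m\rangle\,r_2\,\langle k\rangle$. The induction hypothesis replaces $m$ by some $m'\subseteq m$ with flat $B\in K_{r_1}(A)$. Apply it again to $\vdash\langle m'\rangle\,r_2\,\langle k\rangle$, using $K_{r_2}(B)$.

*Loop with body $s$.* We have $g\subseteq k$ and $\vdash\langle g\rangle\,s\,\langle g\rangle$. We build an increasing sequence of flats $A=A_0\subseteq A_1\subseteq\dots\subseteq\mathrm{fl}(g)$.

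The assertion $g_i=g\cap A_i$ contains $h'$, and has flat $A_i$ by Lemma 5.1(1). Since $\vdash\langle g_i\rangle\,s\,\langle g\rangle$, the induction hypothesis gives $k_i\subseteq g$ and a derivation of $\langle g_i\rangle\,s\,\langle k_i\rangle$ within $K_s(A_i)$. Put $A_{i+1}=A_i\vee\mathrm{fl}(k_i)$.

A strict increase raises the dimension, so $A_{i+1}=A_i$ for some $i\le n$. Then $k_i\subseteq g\cap A_i=g_i$. Hence $g_i$ is an invariant, and we take $k_g=g_i$.

All the flats used are obtained from $\{A\}$ in $n+1$ rounds. Each round adds $K_s(B)$ for every current $B$ and closes under $\vee$. ∎

### 5.2 Profinite states

Let $\widehat{\mathbb Z}=\prod_p\mathbb Z_p$ be the compact ring of profinite integers. Let $\mathrm{Open}(\delta)$ mean that the ideal $\delta\widehat{\mathbb Z}$ is open. Equivalently, every component of $\delta$ is nonzero and all but finitely many are units.

**Theorem 5.3 (Ax; Feferman and Vaught).** *The first-order theory of $(\widehat{\mathbb Z},+,\cdot,\mathrm{Open})$ is decidable.*

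This is the known argument for the adele ring [9, §3], which we recall. The Feferman–Vaught theorem [12] applies to a product whose algebra of index sets has a predicate for finiteness. It effectively reduces a sentence to a Boolean combination of statements of two kinds: "$\theta$ holds in $\mathbb Z_p$ for only finitely many $p$", and "$\theta$ holds in $\mathbb Z_p$ for at least $j$ primes".

By [2, 3], it is decidable whether a sentence holds in all $\mathbb Z_p$, and whether it holds in almost all. This decides statements of the first kind. If the set of primes is finite, search for $N$ such that $\theta$ implies "$N!$ is not a unit" in all $\mathbb Z_p$. Then test each prime $q\le N$ using the sentence "if $q$ is not a unit then $\theta$". This decides the second kind.

**Theorem 5.4 (Congruence domains).** *Over either congruence domain, with polynomial assignments and Presburger tests, finite derivability is decidable for all commands. Validity is undecidable, even for loop-free commands.*

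*Proof.* The second claim follows from Example 2.2 and Matiyasevich's theorem [19].

For the first, fix a triple $\langle h_0\rangle\,r\,\langle k_0\rangle$. Let $K=K_r(\mathrm{fl}(h_0))\cup\{\mathrm{fl}(k_0)\}$, and let $\mathcal L_K$ consist of the assertions whose flat is in $K$. By Lemma 5.2, the triple is derivable in $\mathcal L$ exactly when it is derivable in $\mathcal L_K$. We express the latter in the structure of Theorem 5.3.

Write $\widehat X$ for the closure of $X\subseteq\mathbb Z^n$ in $\widehat{\mathbb Z}^n$. Both $b+C\mathbb Z^j$ and $b+C\mathbb N^j$ have closure $b+C\widehat{\mathbb Z}^j$. So the closure of a Presburger set is effectively definable. Also $\widehat g\cap\mathbb Z^n=g$ for each assertion $g$, because finitely generated abelian groups are residually finite.

*Codes.* For each nonempty $A\in K$, fix a bijective parametrisation $A=a+H\mathbb Z^j$. The columns of $H$ extend to a basis of $\mathbb Z^n$. So $z\mapsto a+Hz$ is a homeomorphism from $\widehat{\mathbb Z}^j$ onto $\widehat A$.

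Taking closures gives a bijection between the finite-index cosets in $\mathbb Z^j$ and the open cosets in $\widehat{\mathbb Z}^j$. The open cosets are exactly the sets
$$v+M\widehat{\mathbb Z}^j,\qquad v\in\widehat{\mathbb Z}^j,\quad M\in\widehat{\mathbb Z}^{j\times j},\quad\mathrm{Open}(\det M).$$
Indeed, each open coset has such a description with integer entries. Conversely, $M\widehat{\mathbb Z}^j$ contains $(\det M)\widehat{\mathbb Z}^j$.

We use $(v,M)$ as a code for the corresponding assertion $g$ with flat $A$. In the non-relational case, $H$ is a coordinate embedding and $M$ is required to be diagonal. The relation $z\in\widehat g$ is definable from the code, and $\widehat g$ is open in $\widehat A$. A quantifier over $\mathcal L_K$ becomes a finite case distinction on $A$, followed by a quantifier over codes.

*Side conditions.* We have $g\subseteq k$ exactly when $\widehat g\subseteq\widehat k$. For a polynomial map $f$, continuity shows that $f(g)\subseteq k$ exactly when $f(\widehat g)\subseteq\widehat k$. For a test $T$ and $A=\mathrm{fl}(g)$, openness of $\widehat g$ in $\widehat A$ gives
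$$g\cap T\subseteq k\iff\widehat g\cap\widehat{A\cap T}\subseteq\widehat k .$$
All three conditions are first-order.

*Covers.* A nonempty assertion $h$ has a finite cover from $\mathcal F\subseteq\mathcal L_K$ if and only if
$$\forall z\in\widehat h\ \ \exists g\in\mathcal F.\quad\mathrm{fl}(h)\subseteq\mathrm{fl}(g)\ \wedge\ z\in\widehat g.\tag{3}$$
For necessity, apply Lemma 5.1(2) and take closures of the finite union. For sufficiency, the condition on flats makes each $\widehat g\cap\widehat h$ open in the compact set $\widehat h$. Take a finite subcover and restrict it to $\mathbb Z^n$.

Now apply Lemma 3.4 to $\mathcal L_K$, recursively on $r$, with (3) in place of (2). This produces a sentence that Theorem 5.3 decides. ∎

## 6 Polyhedra and Nonlinear Intervals

We consider two more settings with $\Sigma=\mathbb Z^n$.

- **(B)** The assertions are the boxes, that is, products of intervals. The elementary commands are Presburger-definable relations and products $x:=y\cdot z$.
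- **(P)** The assertions are the sets of integer points of rational polyhedra [8], with any number of faces. The elementary commands are integer affine assignments and tests by Boolean combinations of linear inequalities.

In both settings the side conditions of the rules are decidable, so the derivable triples can be enumerated. For loop-free commands we show that the underivable triples can be enumerated too.

### 6.1 A semantics on ideal states

Let $\Lambda$ be $\{\pm x_1,\dots,\pm x_n\}$ in (B), and the set of all integer linear forms in (P). Identify a state $\sigma$ with the map $\ell\mapsto\ell(\sigma)$. Let $S$ be the closure of $\Sigma$ in the compact metrisable space $(\mathbb Z\cup\{\pm\infty\})^\Lambda$.

For an assertion $h$ given by inequalities $\ell_i\le c_i$, the set $\bar h=\{p\in S:\forall i.\ p(\ell_i)\le c_i\}$ is clopen. Hence it is the closure of $h$. These sets are closed under finite intersection and form a base of $S$.

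Let $\mathrm{hull}(X)$ be the intersection of all the $\bar k$ containing $X$. Then $\mathrm{hull}(\varnothing)=\varnothing$, and for nonempty $X$,
$$\mathrm{hull}(X)=\{q\in S:\ q(\ell)\le\textstyle\sup_{p\in X}p(\ell)\text{ for all }\ell\in\Lambda\}.$$
Let $\bar e\subseteq S\times S$ be the closure of the relation of $e$. Define relations $R_r$ on $S$ by
$$R_e(p)=\mathrm{hull}(\bar e(p)),\qquad R_{r_1+r_2}(p)=\mathrm{hull}(R_{r_1}(p)\cup R_{r_2}(p)),$$
$$R_{r_1;r_2}(p)=\mathrm{hull}\big(R_{r_2}(R_{r_1}(p))\big).$$

**Lemma 6.1 (Finite completeness).** *For loop-free $r$:*

1. *$R_r(p)\subseteq\bar k$ if and only if $\vdash\langle h\rangle\,r\,\langle k\rangle$ for some $h$ with $p\in\bar h$.*
2. *$\vdash\langle h\rangle\,r\,\langle k\rangle$ if and only if $R_r(\bar h)\subseteq\bar k$.*
3. *$R_r$ is closed in $S\times S$.*

*Proof.* For each $r$, claim (1) implies the other two. Claim (2) follows by compactness of $\bar h$ and (join). For (3), let $q\notin R_r(p)$. Choose $\bar k\supseteq R_r(p)$ with $q\notin\bar k$, and take $h$ from (1). Then $\bar h\times(S\setminus\bar k)$ is a neighbourhood of $(p,q)$ disjoint from $R_r$.

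We prove (1) by induction on $r$. By Lemma 3.4, its right-hand side says that $p\in\bar g$ for some direct $\langle g\rangle\,r\,\langle k\rangle$.

*Elementary command.* We have $\mathrm{post}_e(g)\subseteq k$ exactly when the open set $\bar g\times(S\setminus\bar k)$ misses $\bar e$. The set of $p$ with $\bar e(p)\not\subseteq\bar k$ is the projection of a compact set, so it is closed. Hence $\bar e(p)\subseteq\bar k$ exactly when $p$ has such a neighbourhood $\bar g$.

*Choice.* Apply the induction hypothesis to both branches, and intersect the two neighbourhoods.

*Sequence.* If $p\in\bar g$ and the triple is direct through $m$, then $R_{r_1}(p)\subseteq\bar m$ and $R_{r_2}(\bar m)\subseteq\bar k$.

Conversely, suppose $R_{r_1;r_2}(p)\subseteq\bar k$. The set $O=\{q:R_{r_2}(q)\subseteq\bar k\}$ is open by the induction hypothesis, and it contains $R_{r_1}(p)$. The latter is a directed intersection of compact sets $\bar m$, so one of them lies in $O$. The induction hypothesis now gives $\vdash\langle m\rangle\,r_2\,\langle k\rangle$, and $\vdash\langle g\rangle\,r_1\,\langle m\rangle$ for some $g$ with $p\in\bar g$. ∎

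**Lemma 6.2 (Carathéodory property).** *If $X\subseteq S$ is closed and $q\in\mathrm{hull}(X)$, then $q\in\mathrm{hull}(Y)$ for some finite $Y\subseteq X$.*

*Proof.* In (B) there are finitely many suprema, and each is attained by compactness.

In (P), enumerate $\Lambda$ as $\ell_1,\ell_2,\dots$. Write $X=\bigcap_jX_j$ for a decreasing sequence of clopen sets. Each $X_j\cap\Sigma$ is a finite union of assertions, and hence of linear sets $b+C\mathbb N^t$. Call the vectors $b$ *bases* and the columns of the matrices $C$ *periods*.

Let $Q_j$ be the convex hull of the bases plus the cone generated by the periods. It is a rational polyhedron containing $X_j\cap\Sigma$. So the closure of $Q_j\cap\Sigma$ contains $X$, and therefore contains $q$. Choose $\sigma_j\in Q_j\cap\Sigma$ with $\sigma_j\to q$.

By Carathéodory's theorem, $\sigma_j$ is a convex combination of bases plus a nonnegative combination of periods, with at most $n+1$ terms in total. Select the bases that are used. For each period $c$ that is used, select a state $b+Nc$ of its linear set. Choose $N$ so large that $\ell_i(b+Nc)\ge\ell_i(\sigma_j)$ whenever $i\le j$ and $\ell_i(c)>0$.

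With repetitions, this gives states $\tau_{j,0},\dots,\tau_{j,n}\in X_j$ such that
$$\ell_i(\sigma_j)\le\max_u\ell_i(\tau_{j,u})\qquad(i\le j).$$
Indeed, either $\ell_i$ is positive on some used period, or $\ell_i(\sigma_j)$ is at most its maximum on the used bases.

Along a subsequence, each $\tau_{j,u}$ converges to some $p_u\in X$. Passing to the limit gives $q\in\mathrm{hull}\{p_0,\dots,p_n\}$. ∎

### 6.2 Enumerating refutations

For $\sigma\in\mathbb Z^n$ and $d=(d_1,\dots,d_n)$ with $d_i\in\mathbb R^n$, define a map $[\sigma;d]$ on integer forms. Its value at $\ell$ is $\pm\infty$, according to the sign of the first nonzero $\ell(d_i)$. If there is none, its value is $\ell(\sigma)$.

**Lemma 6.3 (Representation).** *In (P), $S$ is exactly the set of maps $[\sigma;d]$.*

*Proof.* Let $W$ be the least rational subspace containing the $d_i$. An integer form vanishes on all the $d_i$ exactly when it vanishes on $W$. Choose $w_t\in W\cap\mathbb Z^n$ at bounded distance from $\sum_it^{n+1-i}d_i$. Then $\sigma+w_t\to[\sigma;d]$ as $t\to\infty$.

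Conversely, let $\sigma_j\to p$. The forms on which $p$ is finite make up a finitely generated group. So beyond some index they are all constant along the sequence. Let $\sigma$ be a term beyond that index.

Apply Lemma 4.4 to $v(j)=\sigma_j-\sigma$ and a nonprincipal ultrafilter on $\mathbb N$. The sign of $\ell(\sigma_j-\sigma)$ is eventually zero if $p(\ell)$ is finite, and eventually the sign of $p(\ell)$ otherwise. Hence $p=[\sigma;d]$. ∎

**Theorem 6.4 (Loop-free commands).** *In (B) and (P), finite derivability is decidable for loop-free commands.*

*Proof.* By Lemma 6.1, the triple is underivable exactly when $q\in R_r(p)$ for some $p\in\bar h$ and $q\notin\bar k$.

Each set whose hull is taken in the definition of $R_r$ is closed, by Lemma 6.1(3) and compactness. So we can unfold that definition using Lemma 6.2. It follows that the triple is underivable exactly when some member of an enumerable list of finite constraint systems has a solution in $S$. The constraints have the forms
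$$p\in\bar h,\qquad q\notin\bar k,\qquad q\in\bar e(p),\qquad q\in\mathrm{hull}\{p_1,\dots,p_m\}.$$
Each constraint $q\in\bar e(p)$ introduces a fresh unknown $q$. It remains to semi-decide solvability of such a system.

*Setting (B).* Here $S=(\mathbb Z\cup\{\pm\infty\})^n$ is countable, and each constraint can be checked on given points. For a Presburger relation $e$, the statement $q\in\bar e(p)$ is a Presburger sentence. Multiplication extends continuously to $S$, with $0\cdot(\pm\infty)=0$, so for a product $\bar e$ is the graph of that extension.

*Setting (P).* Represent the unknowns as in Lemma 6.3. An assignment $f(x)=Fx+c$ extends continuously to $S$ and sends $[\sigma;d]$ to $[f(\sigma);Fd]$. So its constraint can be replaced by linear equations between representations. The constraint for a test says that $q$ equals $p$ and that $p$ satisfies the test.

Now guess all the integer parts $\sigma$. For each real vector unknown $d$, also guess its *rational kernel*
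$$V_d=\{\ell\in\mathbb Q^n:\ell(d)=0\}.$$
There are countably many guesses. We claim that, on vectors having the guessed kernels, the system is equivalent to a computable first-order formula over the real field.

Membership in an assertion or a test involves only the signs of finitely many numbers $\ell(d)$. A hull constraint fails exactly when some integer form $\ell$ has $q(\ell)>p_i(\ell)$ for all $i$. This condition is invariant under positive scaling, so $\ell$ may be rational.

Distinguish cases according to the signs of $\ell(d)$ for all the vectors $d$ involved. Each case is either impossible outright or asks for a rational $\ell$ with two properties:

- $\ell$ lies in the intersection of those $V_d$ whose sign is zero;
- $\ell$ satisfies finitely many strict linear inequalities, namely the other sign conditions and the comparisons $\ell(\sigma)>\ell(\sigma_i)$ between finite values.

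Rational points are dense in the real span of a rational subspace. So we may let $\ell$ range over that real span, and the claim follows.

Add the equations $\ell(d)=0$ for $\ell\in V_d$, and let $Z$ be the resulting semialgebraic set. We must decide whether $Z$ has a *good* point, meaning one where no further rational form vanishes on any $d$.

By cylindrical algebraic decomposition [5, Chs. 5 and 11], compute a partition of $Z$ into connected analytic cells. For each cell and each $d$, the span of the values of $d$ on the cell has a computable real algebraic basis. Linear algebra over $\mathbb Q$ then gives the space of rational forms that vanish on it.

If one of these spaces is larger than $V_d$, the cell has no good point. Otherwise each of the countably many unwanted equations $\ell(d)=0$ defines a closed nowhere dense subset of the cell, by analyticity. The Baire category theorem then gives a good point.

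Thus both the derivable and the underivable triples are enumerable. ∎

## 7 Undecidability and the Size of Derivations

We stay in settings (B) and (P). In both, the $\rho$-closure of a finite set is a finite assertion.

Call $r$ *tame at* $\sigma$ if $[\![r]\!]\sigma$ is finite and $\vdash\langle\{\sigma\}\rangle\,r\,\langle[\![r]\!]\sigma\rangle$. Assignments and tests are tame everywhere. Splitting finite assertions into singletons gives three closure properties.

- A choice is tame at $\sigma$ if both branches are.
- A sequence $r_1;r_2$ is tame at $\sigma$ if $r_1$ is, and $r_2$ is tame throughout $[\![r_1]\!]\sigma$.
- A loop $\mathsf{fix}(s)$ is tame at $\sigma$ if $[\![\mathsf{fix}(s)]\!]\sigma$ is finite and $s$ is tame throughout it.

A *bounded formula* is built from linear comparisons and atoms $z=x\cdot y$ by $\wedge$, $\vee$, $\exists y\le x$ and $\forall y\le x$. Its variables range over $\mathbb N$.

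A command $t$ *checks* $\varphi$ if the following holds at every state $\sigma$ where the free variables of $\varphi$ are nonnegative and the scratch variables of $t$ are zero. The command is tame at $\sigma$, and $[\![t]\!]\sigma$ is $\{\sigma\}$ if $\varphi$ holds and $\varnothing$ otherwise.

**Lemma 7.1 (Checking formulas).** *In (B) and (P), every bounded formula $\varphi$ is checked by a command $t_\varphi$ computable in polynomial time. It is loop-free if $\varphi$ is quantifier-free. It uses only affine assignments and linear tests if $\varphi$ has no product atoms.*

*Proof.* Use tests for linear atoms, sequencing for $\wedge$, and choice for $\vee$. All scratch variables are fresh.

In (B), check $z=x\cdot y$ by $u:=x\cdot y;\ (u=z)?;\ u:=0$. In (P), following Example 2.3, use
$$(x=0\wedge z=0)?\ +\ \big((x\ge1)?;\ (\mathsf{skip}+(u:=x;\,v:=z));\ (u=1\wedge v=y)?;\ u:=0;\ v:=0\big).$$
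For the quantifiers, treat $y$ as a scratch variable:
$$\begin{aligned}\exists y\le x.\,\varphi:&\quad\mathsf{fix}\big((y<x)?;\ y:=y+1\big);\ t_\varphi;\ y:=0,\\ \forall y\le x.\,\varphi:&\quad\mathsf{fix}\big((y\le x)?;\ t_\varphi;\ y:=y+1\big);\ (y>x)?;\ y:=0.\end{aligned}$$
The first loop yields the segment $y\in[0,x]$. Then $t_\varphi$ leaves a nonempty subsegment exactly when there is a witness.

The second loop yields $y\in[0,y_0]$, where $y_0$ is the least value that exceeds $x$ or falsifies $\varphi$. The final test succeeds exactly when $y_0=x+1$.

Tameness follows from the closure properties. ∎

Let $t_{\rm even}$ and $t_{\rm odd}$ check $\exists u\le w.\ w=2u$ and $\exists u\le w.\ w=2u+1$. Each checker is parenthesised as a unit. For a bounded formula $\nu(w)$, let $\Theta_\nu$ be the triple
$$\langle\{0\}\rangle\quad\mathsf{fix}(t_\nu;\ w:=w+1);\ (t_{\rm even};t_{\rm odd})\quad\langle\varnothing\rangle .$$

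**Lemma 7.2 (Forcing splits).** *The triple $\Theta_\nu$ is valid. If $\nu$ holds throughout $\mathbb N$, it has no finite derivation. Otherwise it has one, and every derivation has more than $N/2$ nodes, where $N$ is the least number falsifying $\nu$.*

*Proof.* Let $\sigma_j$ be the state with $w=j$ and all other variables zero. The loop yields $I=\{\sigma_j:j\le N\}$, where $N=\infty$ if $\nu$ always holds. Since $[\![t_{\rm even};t_{\rm odd}]\!]\sigma_j=\varnothing$, the triple is valid. If $N$ is finite, the command is tame at $\sigma_0$, so the triple is derivable.

Now take any finite derivation. Following its (cons) and (join) steps from the root leads to a (seq) node whose precondition contains $\sigma_0$. Its second premise is $\langle m\rangle\,t_{\rm even};t_{\rm odd}\,\langle\varnothing\rangle$, and $I\subseteq m$ by soundness.

In the same way, $m$ is covered by the preconditions $g$ of (seq) nodes with premises $\langle g\rangle\,t_{\rm even}\,\langle m'\rangle$ and $\langle m'\rangle\,t_{\rm odd}\,\langle\varnothing\rangle$.

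Suppose one such $g$ contains $\sigma_i$ and $\sigma_j$, with $i<j$ both even. By soundness $m'$ contains both, and by convexity it contains $\sigma_{i+1}$. This contradicts the validity of the second premise. Hence each even $j\le N$ needs its own node. ∎

**Theorem 7.3 (Undecidability).** *In (B) and in (P), with the number of variables part of the input:*

1. *The valid loop-free triples are not recursively enumerable.*
2. *For commands with nested loops, finite derivability is undecidable, even for triples known to be valid.*

*Proof.* Let $E$ be a system of equations of the forms $x=1$, $z=x+y$ and $z=x\cdot y$. By [19], the systems with no solution in $\mathbb N$ are not recursively enumerable.

(1) Let $t$ check the conjunction of $E$. Let $h$ say that the unknowns are nonnegative and the scratch variables are zero. Then $\langle h\rangle\,t\,\langle\varnothing\rangle$ is valid exactly when $E$ has no solution.

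(2) The negation of $z=x\cdot y$ is equivalent to the bounded formula
$$\big(\exists u\le z.\ u=x\cdot y\wedge u<z\big)\ \vee\ \big(\exists y'\le y\ \exists u\le z.\ y'<y\wedge u=x\cdot y'\wedge z<u+x\big).$$
So "$E$ has no solution with all unknowns at most $w$" is a bounded formula $\nu(w)$. By Lemma 7.2, $\Theta_\nu$ is finitely derivable exactly when $E$ has a solution. ∎

Part (1) shows that adding finitary rules with decidable side conditions can never make APPL sound and complete in these settings. By Example 2.2, the same holds for congruences.

Finally, the smallest derivations computed in Theorem 4.6 can be very large.

**Proposition 7.4 (Size of derivations).** *Over integer intervals, with affine assignments and linear tests, there are derivable triples of size polynomial in $j$ whose derivations, in the rules of Definition 3.2, all have more than $2^{2^{2^j}-3}$ nodes.*

*Proof.* We use the construction of Fischer and Rabin [13] with bounded quantifiers. Put $c_j=2^{2^j}-1$, so that $c_{j+1}=c_j^2+2c_j$.

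We build product-free bounded formulas $\mu_j(x,y,z)$, with all quantifiers bounded by a parameter $w$. For $x,y,z\le w$, the formula $\mu_j$ says that $x\le c_j$ and $z=xy$. Start with
$$\mu_0:=(x=0\wedge z=0)\vee(x=1\wedge z=y).$$
The formula $\mu_{j+1}$ asserts that there are numbers at most $w$ with $x=s+x_3+x_4$ and $z=z_1+z_3+z_4$, such that $\mu_j$ holds of
$$(x_1,x_2,s),\quad(x_2,y,u),\quad(x_1,u,z_1),\quad(x_3,y,z_3),\quad(x_4,y,z_4).$$
These conditions imply $x\le c_{j+1}$ and $z=xy$.

Conversely, take $x_1=x_2=0$ if $x<c_j$. Otherwise take $x_1=c_j$ and $x_2=\min(c_j,\lfloor x/c_j\rfloor)$. The remainder $x-x_1x_2$ is at most $2c_j$, so it splits as $x_3+x_4$ with both parts at most $c_j$. All witnesses are then at most $\max(x,z)$.

The five occurrences of $\mu_j$ can be merged into one, by quantifying universally over the triples that equal one of the five. So $\mu_j$ has polynomial size. Product-free bounded formulas are closed under negation. Let $\nu(w)$ be the negation of
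$$\neg\mu_j(w,0,0)\ \wedge\ \forall x\le w.\ \big(x=0\vee\neg\mu_j(x,0,0)\vee\exists y\le w.\ \mu_j(x,y,w)\big).$$
This formula says that $w>c_j$ and that $1,\dots,c_j$ all divide $w$. So the least $N$ falsifying $\nu$ exists, and
$$N\ge\mathrm{lcm}(1,\dots,c_j)\ge2^{c_j-1},$$
where the last bound is from [11]. Apply Lemma 7.2. ∎

## 8 Related Work

**Program logics and partitioning.** Cousot, Cousot, Logozzo and Barnett [7] observed that the disjunction rule is unsound over abstract assertions. The density guard, the rules and the semantics used here are due to Baldan et al. [4]. Trace partitioning [25] chooses splits heuristically. It can also separate loop iterations, which the derivations studied here cannot.

**Optimal analyses.** Monniaux [20] computes best transformers and least invariants for a fixed template by quantifier elimination. Monniaux and Schrammel [23] compute strongest template invariants for a partition generated by given predicates. Theorem 4.6 follows the quantifier elimination approach, but quantifies over all finite partitions at every node of a derivation. To our knowledge, no decision procedure was known for that problem, or for the problems of Theorems 5.4 and 6.4.

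**Undecidability for polyhedra.** Monniaux proved that the existence of polyhedral inductive invariants is undecidable, first with a quadratic guard [21] and recently with linear arithmetic alone [22]. The polyhedral case of Theorem 7.3(2) is the analogous statement for APPL, with a different proof. Theorem 7.3(1) needs no loops, because it exploits the pointwise semantics of [4]. Its multiplication by similar triangles is classical.

**Model theory and finite covers.** The idea of describing ideal points inside a tame structure comes from the theory of definable types [18] and tame pairs [10]. Andújar Guerrero [1] uses it to show that definable compactness is definable in families. Lemma 4.5 is an explicit, effective instance of this idea, and we do not claim it as new model theory. Healy and Klin [17] decide finite set covering for structures definable with equality alone.

The arithmetic input to §5 is due to Ax, Kochen, Feferman and Vaught [2, 3, 12]. What we add is Lemma 5.2 and the translation of whole derivations, with nested loops, into the profinite integers.

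## 9 Conclusion and Future Work

Finite provability in APPL is validity with ideal states added. For Presburger-definable and semialgebraic families, and for congruences with polynomial assignments, this makes it decidable for all commands. For integer polyhedra with affine commands, and for intervals with multiplication, it is decidable for loop-free commands and undecidable in general.

**Future Work.** The exact complexity of these problems is open. In particular, the proof of Theorem 6.4 gives no complexity bound. Our undecidability proof nests loops, so it does not settle the case of a single loop in (B) and (P).

We have also not treated coarser bases or reduced products. Finally, the procedures here are not practical as they stand. It would be useful to turn their ideal counterexamples into a test that tells an existing analyser when to stop splitting.

## Disclosure of Use of AI in Research

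This paper was written by an AI system. The proofs have not been machine-checked.
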